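# The Exact Cost of Learning Fairness: Adjusted Rewards Determine the Optimal Asymptotic Regret in Structured Finite MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fairness actor-critic methods reduce α-fair network utility optimization to standard reinforcement learning by multiplying each agent's reward by its marginal utility. We prove that this reduction is exact at the leading order of regret. We consider a finite communicating Markov decision process with finitely many outcomes, in which every agent can be served. The model is known only to lie in a closed semialgebraic class, and regret is measured on the realized average rewards. For every finite α ≥ 0 and every such instance, the least regret of a consistent learner is $(\Gamma+o(1))\log T$. Here $\Gamma$ is the Graves–Lai constant of the standard problem whose rewards are adjusted by the marginal utilities at the fair optimum. One model-based algorithm attains this constant on all instances of the class, with no uniqueness, non-degeneracy or continuity assumption. It uses the horizon $T$, which is necessary in general but not on unichain instances. The guarantee is asymptotic, and we make no claim of computational efficiency. We also evaluate the constant in closed form for wireless scheduling.**

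## I. Introduction

A network that divides its resources among many agents is commonly judged by an α-fair utility of their average rates [2]. When the network is an unknown Markov decision process (MDP), a fair allocation has to be learned online, and the agents pay for every slot spent on learning.

Chen, Wang and Lan [1] proposed to multiply each agent's reward by the marginal utility of its past average reward, and to pass the sum to a standard reinforcement learning (RL) method. They argue for convergence to a stationary point and observe fast convergence in experiments. Their proposal raises a basic question: how fast can fairness be learned, and is the problem really no harder than standard RL with adjusted rewards? Known regret bounds for concave utilities in MDPs have order $\sqrt T$ [15], [16], [17], which is too coarse to answer this on a given network.

This paper answers the question up to $o(\log T)$. Let $w^*$ be the vector of marginal utilities at the fair optimum. We show that the fair problem has the same optimal regret constant as the standard problem with reward $\sum_k w^*_kr_{k,t}$. The identity holds for finite communicating MDPs under any prior knowledge that defines a closed semialgebraic class. Examples are exogenous channels, parameters shared among states, and factored or linear dynamics.

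To see the difficulty, take two actions with mean rates $(0.8,0)$ and $(0,0.4)$. Proportional fairness mixes them equally, so $w^*=(2.5,5)$ and both actions have adjusted reward 2. Such a tie occurs whenever the fair optimum randomizes. A learner that knows $w^*$ can therefore starve one agent at no adjusted regret, while a learner with slightly wrong weights faces a tiny gap that is expensive to resolve. A third action with rates $(0.2,0.3)$ joins the tie and makes the optimal policy non-unique. So one cannot simply feed estimated weights to an optimal standard algorithm.

Our contributions are the following.

- For $0\le\alpha<\infty$, we prove that every consistent learner pays at least the regret constant of the adjusted MDP (Theorem 1).
- We give an algorithm that attains this constant on every communicating instance of the class in which all agents can be served (Theorem 2). It uses the horizon in general. It does not need the horizon on unichain instances, which include those assumed in [1].
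- We compute the constant for wireless scheduling. We also show that the result fails for max-min fairness, for general closed classes, and for horizon-free learning in general communicating MDPs.

## II. Related Work

**Network Optimization and Fairness.** Weighting rates by marginal utilities goes back to proportional-fair and gradient scheduling [3], [4]. For i.i.d. observed channels, Neely obtains a utility error of $O(\log T/T)$ [5], and a matching converse on a system with a continuum of rate choices [6]. In these models, actions affect neither the state nor what is observed.

**Instance-Optimal Reinforcement Learning.** For scalar rewards, exact logarithmic constants originate with Burnetas and Katehakis [7] and Graves and Lai [8]; see also [10]. Ok, Proutiere and Tranos [9] treat structured ergodic MDPs. Their upper bound assumes an interior instance whose optimal exploration rates are unique and continuous in the model. Boone and Maillard [11] extend the lower bound to communicating MDPs by adding flow constraints, and Boone [12] gives a matching algorithm. Attainability in product bandit models is characterized in [13]. Our program (6) is the one from this line of work. To our knowledge, even for $\alpha=0$, no earlier theorem attains it on every instance of an arbitrary closed semialgebraic class.

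**Learning for Fairness.** Regret $\tilde O(\sqrt T)$ is known for concave utilities in bandits [14], communicating MDPs [15], ergodic MDPs [16] and episodic α-fair RL [17]. Policy gradient methods reach $\tilde O(\epsilon^{-2})$ sample complexity in the discounted case [18]. Berthet and Perchet [19] obtain fast rates in bandits when the optimum is a strict vertex, or is interior and the loss is strongly convex. Jiang and Ye [20] obtain fast rates for constrained MDPs. None of these works identifies an optimal constant.

We borrow several techniques. The guess, test and fall back design follows [21], [22], and the test is a split likelihood ratio [23]. Thresholding near-optimal pairs and sampling them heavily appears in [12]. Our choice of a minimal support resembles basis identification in [20], and our batch lengths adapt those of [24].

## III. Problem Formulation

Let $\mathcal S$, $\mathcal A$ and $\mathcal Y$ be finite sets of states, actions and outcomes, and let $\mathcal Z=\mathcal S\times\mathcal A$. Each outcome specifies a next state and a reward vector in $[0,1]^K$ for the $K$ agents. It may also carry other measurements. A *model* $\nu=(\nu_z)_{z\in\mathcal Z}$ assigns a distribution on $\mathcal Y$ to each pair. We write $P_z$ for its transition law and $\bar r_z$ for its mean reward vector. In slot $t$, the learner plays $z_t=(s_t,a_t)$, observes $y_t\sim\nu_{z_t}$, and receives the rewards $r_t$. There are no resets.

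For $Z\subseteq\mathcal Z$, put $\|\nu'-\nu\|_Z=\max_{z\in Z}\|\nu'_z-\nu_z\|_1$. We write $\nu\ll\nu'$ if $\operatorname{supp}\nu_z\subseteq\operatorname{supp}\nu'_z$ for all $z$.

A model is *admissible* if it is communicating (uniform play is irreducible) and every agent has positive mean reward at some pair. It is *unichain* if every deterministic stationary policy has one recurrent class. Both properties pass from $\nu$ to any $\nu'\gg\nu$.

The learner knows a *closed semialgebraic* class $\Phi$ of models, that is, a closed set described by finitely many polynomial equations and inequalities. Any polynomial image of a polytope qualifies. An *instance* is an admissible member of $\Phi$. Besides compactness, we use only one property of $\Phi$. For each $\nu\in\Phi$ and nonempty $Z$, there are $C,\beta>0$ such that every $\nu'\in\Phi$ has a companion $\nu''\in\Phi$ with

$$\nu''=\nu\text{ on }Z,\qquad \|\nu''-\nu'\|_{\mathcal Z}\le C\|\nu'-\nu\|_Z^{\beta}.\tag{1}$$

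This is the Łojasiewicz inequality [26, Cor. 2.6.7]: continuous semialgebraic functions $f,g$ on a compact semialgebraic set, with $f^{-1}(0)\subseteq g^{-1}(0)$, satisfy $|g|\le C|f|^\beta$. Take $f=\|\cdot-\nu\|_Z$ and let $g$ be the distance to $f^{-1}(0)$.

A *flow* of $\nu$ is a vector $\mu\in[0,\infty)^{\mathcal Z}$ with

$$\sum_a\mu_{s,a}=\sum_z\mu_zP_z(s)\quad\text{for all }s.\tag{2}$$

Its mass is $|\mu|=\sum_z\mu_z$. A *unit flow* has mass one, and its *rate vector* is $\sum_z\mu_z\bar r_z$. For $0\le\alpha<\infty$ and known priorities $\omega_k>0$, the utility is

$$F(x)=\sum_k\omega_kU(x_k),\qquad U(u)=\begin{cases}u^{1-\alpha}/(1-\alpha),&\alpha\ne1,\\ \log u,&\alpha=1,\end{cases}\tag{3}$$

with the value $-\infty$ allowed. Let $F^*$ be its maximum over the rate vectors of an instance, attained at $x^*$. This is the benchmark of [15]. When all policies are irreducible and $\omega=\mathbf 1$, it is the optimum sought in [1]. For $\alpha>0$, $x^*$ is unique by strict concavity, and positive because $U'(0+)=\infty$.

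We define the regret by

$$R_T=T\,\mathbb E[F^*-F(h_T)],\qquad h_T=\frac{\mathbf 1+\sum_{t\le T}r_t}{T+1}.\tag{4}$$

The initial unit of credit keeps the utility finite. A learner may depend on $T$. It is *consistent* if $R_T=O(T^b)$ for every $b>0$ and every instance.

For positive weights $w$, the *adjusted MDP* has the scalar reward $\langle w,r_t\rangle$. For any model, let $\rho(\nu,w)$ be the maximum of $\langle w,x\rangle$ over its rate vectors. Call a pair *free* if some maximizing unit flow uses it. The *confusing* models are

$$\mathrm{Alt}(\nu,w)=\{\nu'\in\Phi:\ \nu\ll\nu',\ \nu'=\nu\text{ on free pairs},\ \rho(\nu',w)>\rho(\nu,w)\}.\tag{5}$$

The Graves–Lai constant of the adjusted MDP is

$$\begin{aligned}\Gamma(\nu,w)=\inf_{\mu\text{ a flow of }\nu}\ &\sum_z\mu_z\big(\rho(\nu,w)-\langle w,\bar r_z\rangle\big)\\ \text{s.t. }\ &\sum_z\mu_z\mathrm{KL}(\nu_z,\nu'_z)\ge1\quad\forall\nu'\in\mathrm{Alt}(\nu,w).\end{aligned}\tag{6}$$

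Our goal is to show that the optimal constant for (4) is $\Gamma^*=\Gamma(\nu,w^*)$, where $w^*=\nabla F(x^*)$.

## IV. Learning Algorithm and Analysis

Fix an instance $\nu$, and let $Z^*$ be its free pairs for $w^*$. First-order optimality gives $\rho^*:=\rho(\nu,w^*)=\langle w^*,x^*\rangle$. Hence every unit flow attaining $F^*$ is supported in $Z^*$.

Constants $c,C>0$ may depend on $\nu$, $\Phi$ and $F$, but not on time. We use Hoffman's bound [27]: if $\{v\ge0:Av=b\}$ is nonempty, then every $v\ge0$ is within $C_A\|Av-b\|$ of it.

### A. A Lower Bound from Adjusted Rewards

Let $N_z$ count the plays of $z$ up to time $T$, and put

$$D(h)=F^*+\langle w^*,h-x^*\rangle-F(h)\ge0.$$

For $\alpha=0$ we have $D=0$. For $\alpha>0$ we have $D(h)\ge c\|h-x^*\|^2$, since $U''\le-\alpha$ on $(0,1]$. The next lemma splits the regret into adjusted regret and imbalance.

**Lemma 1.** *There is $V:\mathcal S\to\mathbb R$ such that the gap*

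$$\Delta_z=\rho^*+V(s)-\langle w^*,\bar r_z\rangle-P_zV,\qquad z=(s,a),$$

*is zero on $Z^*$ and positive elsewhere. For $w=w^*$, the objective in (6) equals $\sum_z\mu_z\Delta_z$, and $\Gamma^*<\infty$. For every learner,*

$$T\big(F^*-F(h_T)\big)=\sum_z\Delta_zN_z+TD(h_T)-M_T+O(1),\tag{7}$$

*where $M$ is a mean-zero martingale with bounded increments and the $O(1)$ term is uniformly bounded.*

*Proof.* The dual of the linear program defining $\rho^*$ has the constraints $\Delta_z\ge0$. By strict complementarity [28], some optimal primal-dual pair has $\mu_z+\Delta_z>0$ for all $z$. This gives $V$. The terms in $V$ cancel when summed against a flow, which gives the objective.

Let $\nu'$ be confusing. Averaging over its best unit flow shows that some $z=(s,a)$ satisfies $\langle w^*,\bar r'_z\rangle+P'_zV>\rho^*+V(s)$. This pair is not free, and $\|\nu'_z-\nu_z\|_1\ge c\Delta_z$. By Pinsker's inequality, a large multiple of the stationary flow of uniform play is feasible in (6).

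Finally, the temporal-difference error $\langle w^*,r_t\rangle-\rho^*+V(s_{t+1})-V(s_t)$ has conditional mean $-\Delta_{z_t}$. Let $M$ be the sum of the centered errors. Then (7) follows from $F^*-F(h)=\rho^*-\langle w^*,h\rangle+D(h)$ and $Th_T=\sum_tr_t+O(1)$. □

By (7), the weights $\nabla F(h_T)$ of any consistent learner converge to $w^*$ in probability. Thus $w^*$ is the limit of the running weights used in [1], evaluated along such a learner's trajectory.

**Theorem 1.** *Let $0\le\alpha<\infty$. On every instance, every consistent learner satisfies $\liminf_T R_T/\log T\ge\Gamma^*$.*

*Proof.* Fix $\nu'\in\mathrm{Alt}(\nu,w^*)$, which is again an instance. It agrees with $\nu$ on $Z^*$, so $x^*$ is one of its rate vectors. It also has a rate vector $x'$ with $\langle w^*,x'-x^*\rangle>0$. Moving slightly from $x^*$ toward $x'$ shows that its optimal utility is $F^*+2\epsilon$ for some $\epsilon>0$.

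Let $E=\{F(h_T)\le F^*+\epsilon\}$. By (7) and Azuma's inequality, $\mathbb P_\nu(E)\to1$.

Now apply (7) in $\nu'$. Its first two terms on the right are nonnegative, and by consistency their total mean is at most $T^{o(1)}$. On $E$, the left side is at least $\epsilon T$. Markov's and Azuma's inequalities give $\mathbb P_{\nu'}(E)\le T^{-1+o(1)}$. The chain rule and data processing inequality for relative entropy, used as in [25], yield

$$\sum_z\mathbb E_\nu[N_z]\,\mathrm{KL}(\nu_z,\nu'_z)\ge\mathbb P_\nu(E)\log\frac1{\mathbb P_{\nu'}(E)}-\log2\ge(1-o(1))\log T.\tag{8}$$

Suppose that $L=\liminf R_T/\log T$ is finite. By (7), there is a subsequence along which $\mathbb E N_z/\log T\to\eta_z$ for every $z\notin Z^*$, with $\sum_{z\notin Z^*}\Delta_z\eta_z\le L$.

The vector $\mathbb EN$ violates each equation in (2) by at most one, so it is within $O(1)$ of a flow. The projection of the cone of flows onto the coordinates outside $Z^*$ is polyhedral, and hence closed. Therefore $\eta$ extends to a flow. The divergences in (8) are finite and vanish on $Z^*$, so this flow is feasible in (6). Thus $\Gamma^*\le L$. □

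### B. Estimating and Following Flows

A *circuit* is the set of pairs in a recurrent class of a deterministic stationary policy. The extreme unit flows are exactly the stationary flows of circuits. Indeed, an extreme unit flow lives on one closed irreducible class. If that class has $m$ states, its constraints have rank at most $m$, which leaves one action per state. Conversely, a circuit supports only one unit flow.

Let $F_Z(\nu')$ be the best utility among unit flows of $\nu'$ supported in $Z$, or $-\infty$ if there are none. We use three terms, all relative to the true model $\nu$.

- A set $Z$ is *viable* if it supports a unit flow whose rates, when $\alpha>0$, are all positive. For $\alpha>0$, its optimal rate vector is then unique and positive.
- A viable set is *minimal* if no proper subset has the same optimal utility.
- A model $\nu'$ is *$\delta$-close on $Z$* if $\|\nu'-\nu\|_Z\le\delta$ and $\operatorname{supp}\nu'_z=\operatorname{supp}\nu_z$ for all $z\in Z$.

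**Lemma 2.** *Let $\nu'$ be $\delta$-close on $Z$, with $\delta$ sufficiently small.*

*(a) The two models have the same circuits in $Z$. Their stationary flows and rate vectors differ by at most $C\delta$.*

*(b) If $Z$ is viable, then $|F_Z(\nu')-F_Z(\nu)|\le C\delta$, and the gradients of $F$ at the two optima differ by at most $C\sqrt\delta$. Every $B\subseteq Z$ with $F_B(\nu)<F_Z(\nu)$ satisfies $F_B(\nu')\le F_Z(\nu')-c$.*

*(c) If $Z$ is minimal, then $\nu$ has a unique optimal unit flow $\mu^Z$ on $Z$, and it is positive on $Z$. Every optimal unit flow of $\nu'$ on $Z$ is within $C\delta$ of $\mu^Z$.*

*Proof.* (a) Circuits depend only on supports, and the stationary law of an irreducible chain is smooth in its transition probabilities.

(b) Let $x$ and $x'$ be optimal rate vectors on $Z$ for $\nu$ and $\nu'$. Put $w=\nabla F(x)$ and $D_x(v)=F(x)+\langle w,v-x\rangle-F(v)$. By (a), the two rate regions are within Hausdorff distance $C\delta$. The function $F$ is Lipschitz near $x$, and $x$ maximizes $\langle w,\cdot\rangle$ on its region. Hence

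$$F(x)-C\delta\le F(x')\le F(x)+C\delta-D_x(x').$$

This proves the first claim. For $\alpha>0$ it gives $\|x'-x\|^2\le C\delta$, and for $\alpha=0$ the gradient is constant. The last claim follows from (a), upper semicontinuity of $F$, and the finiteness of the family of sets $B$.

(c) By minimality, every optimal unit flow is positive on $Z$. If $\alpha=0$, some circuit is optimal, so $Z$ is a circuit and (a) applies.

Let $\alpha>0$ and fix an optimal $\mu^Z$. No nonzero direction supported on $Z$ preserves (2), the mass and the rate vector. Otherwise, moving along it would produce an optimum with smaller support. Hence $\mu^Z$ is unique, and every unit flow $\mu$ of $\nu$ on $Z$ satisfies

$$\|\mu-\mu^Z\|\le C\Big\|\sum_z\mu_z\bar r_z-x\Big\|.\tag{9}$$

Let $q_i,x_i$ be the flows and rate vectors of the circuits in $Z$ under $\nu$, and let $q'_i,x'_i$ be those under $\nu'$. Since $\mu^Z$ is positive on $Z$, it can move both toward and away from each $q_i$. So $\langle w,x_i\rangle$ does not depend on $i$.

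Write an optimum of $\nu'$ as a convex combination $\sum_ip'_iq'_i$, and put $e=\|\sum_ip'_iq_i-\mu^Z\|$. Hoffman's bound gives convex weights $p$ with $\sum_ip_iq_i=\mu^Z$ and $\|p-p'\|\le Ce$. The vector $v=\sum_ip_ix'_i$ is within $C\delta$ of $x$, and $F(x')\ge F(v)$. Therefore

$$c\|x'-x\|^2\le D_x(x')\le D_x(v)+\sum_i(p'_i-p_i)\langle w,x'_i-x_i\rangle\le C\delta^2+Ce\delta.$$

By (9), $e\le C\|x'-x\|+C\delta$. Together these give $e\le C\delta$, and (a) finishes the proof. □

Let $\mu$ be a unit flow of a model $\nu'$. Its support splits into closed irreducible classes $G$ under the policy $\pi(a|s)\propto\mu_{s,a}$. The routine $\mathrm{Run}(\nu',\mu,n)$ treats these classes in turn. It gives $n\mu(G)$ slots to $G$, rounded so that the total is $n$. During these slots it plays $\pi$ in the states of $G$ and plays uniformly elsewhere. Uniform play is itself a special case of Run, with $\nu'=\nu$.

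The *empirical model* of a set of slots assigns to each pair its empirical outcome law, and the uniform law to unplayed pairs.

**Lemma 3.** *Let $B=\operatorname{supp}\mu$, let $\mu_z\ge\gamma$ on $B$, and let $\nu'$ be $\delta$-close on $B$. Execute $\mathrm{Run}(\nu',\mu,n)$ in $\nu$ from any state, and let $N_{z,y}$ count the plays of $z$ with outcome $y$.*

*(a) For $u\ge1$, with probability at least $1-Ce^{-u}$,*

$$|N_{z,y}-n\mu_z\nu_z(y)|\le C\gamma^{-|\mathcal S|}\big(n\delta+\sqrt{nu}\big)\quad\text{for all }z,y.$$

*(b) The expected number of plays outside $B$ is at most $C$.*

*(c) Let $\gamma$ be a constant and $\delta$ small enough in terms of $\gamma$. For $0<\theta\le1$, the empirical model is $\theta$-close on $B$ with probability at least $1-Ce^{-cn\theta^2}$.*

*Proof.* Fix a class $G$, and let $\pi$ be the policy played for it. Since the supports agree, $G$ is closed and irreducible in $\nu$ too. Uniform play reaches its states in expected time at most $C$, after which only pairs of $G$ are played. This proves (b).

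From any state, a fixed state of $G$ is reached within $|\mathcal S|$ slots with probability at least $(c\gamma)^{|\mathcal S|}$. So $\pi$ has a unique stationary unit flow $q$. For each $(z,y)$, the Poisson equation

$$g(s)+q_z\nu_z(y)=\sum_a\pi(a|s)\big[\mathbf 1\{(s,a)=z\}\nu_z(y)+P_{s,a}g\big]$$

has a solution with $\|g\|_\infty\le C\gamma^{-|\mathcal S|}$. It is the expected sum of the centered indicator of $(z,y)$ up to the hitting time of that fixed state.

Over the $n_G$ slots of the class, the count minus $n_Gq_z\nu_z(y)$ is therefore a martingale with increments $O(\gamma^{-|\mathcal S|})$, plus a boundary term of the same order. Let $\mu^G$ be the normalized restriction of $\mu$ to $G$, which is a flow of $\nu'$. Averaging the Poisson equation over its state marginal gives $|q_z-\mu^G_z|\,\nu_z(y)\le\delta\|g\|_\infty$. Azuma's inequality and a sum over classes prove (a).

For (c), part (a) shows that each pair of $B$ is played at least $\gamma n/2$ times, except with probability $Ce^{-cn}$. Apply Azuma's inequality to the martingales $N_{z,y}-\nu_z(y)\sum_{y'}N_{z,y'}$. An error below the least positive entry of $\nu$ also forces equal supports. □

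### C. Certified Fair Learning

The algorithm works in phases. Phase $j$ occupies the slots $T_{j-1}+1,\dots,T_j$, where $T_0=0$. Its parameters are

$$T_j=\lceil e^{j^{4/3}}\rceil,\quad \ell_j=j^{4/3}-(j-1)^{4/3},\quad f_j=j^{4/3}+j,\quad\delta_j=j^{-1/10},\quad\epsilon_j=\frac1{\log(j+2)}.$$

Note that $\ell_j\asymp j^{1/3}$, and that every positive power of $\delta_j$ is eventually smaller than every power of $\epsilon_j$.

Each phase guesses the weights and the free pairs. It then checks that no other pair can noticeably raise the adjusted reward. Finally, it serves the agents on a minimal support, which removes the degeneracy caused by ties.

---

**Algorithm 1** Certified Fair Learning, phase $j$

**1. Guess.** Play uniformly for $\lceil j^{1/4}\rceil$ slots, and let $\tilde\nu$ be their empirical model. If it is not admissible, go to Step 4. Compute an optimal rate vector $\tilde x$ of $\tilde\nu$, and put $\tilde w=\nabla F(\tilde x)$ and $\tilde\rho=\langle\tilde w,\tilde x\rangle$. If $\|\tilde w\|_\infty>1/\epsilon_j$, go to Step 4. Select the circuits of $\tilde\nu$ whose rate vectors satisfy $\langle\tilde w,x\rangle\ge\tilde\rho-\epsilon_j$, and let $Z$ be their union. Define

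$$H_j(a,b)=\{\nu'\in\Phi:\ \|\nu'-\tilde\nu\|_Z\le a\delta_j,\ \ \rho(\nu',\tilde w)\ge\tilde\rho+b\epsilon_j\}.$$

**2. Explore.** Let $\tilde r_z$ be the mean rewards of $\tilde\nu$. Choose a flow $\mu$ of $\tilde\nu$ that minimizes $\sum_z\mu_z(\tilde\rho-\langle\tilde w,\tilde r_z\rangle)$ subject to

$$\epsilon_j\le\mu_z\le1/\epsilon_j\ \ \forall z,\qquad\sum_z\mu_z\mathrm{KL}(\tilde\nu_z,\nu'_z)\ge1+\epsilon_j\ \ \forall\nu'\in H_j(5,1).$$

If none is feasible, go to Step 4. Otherwise execute $\mathrm{Run}(\tilde\nu,\mu/|\mu|,\lceil\ell_j|\mu|\rceil)$.

**3. Certify.** Run the flow of each selected circuit for $j^3$ slots. Accept and go to Step 5 if both conditions hold.

- (a) Each $z\in Z$ was played at least $j^2$ times in this step. The empirical law $\hat\nu_z$ of its first $j^2$ outcomes has the same support as $\tilde\nu_z$, and $\|\hat\nu-\tilde\nu\|_Z\le2\delta_j$.
- (b) $\Lambda_j(\nu')>e^{f_j}$ for every $\nu'\in H_j(3,3)$, with $\Lambda_j$ as in (10).

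**4. Fall back.** Play uniformly for $j^2$ slots. Let $\hat\nu$ be their empirical model, and put $Z=\mathcal Z$.

**5. Serve.** Choose an inclusion-minimal $B\subseteq Z$ with $F_B(\hat\nu)\ge F_Z(\hat\nu)-\epsilon_j$. Put $n_0=1$. For batches $i=1,2,\dots$, until the phase ends:

- Let $t_i$ be the total number of slots played so far, and put $n_i=\lceil(j^{1/3}n_{i-1}t_i)^{1/2}\rceil$.
- Let $\hat\mu$ be an optimal unit flow of $\hat\nu$ on $B$. If there is none, play uniformly for the rest of the phase.
- Execute $\mathrm{Run}(\hat\nu,\hat\mu,\min\{n_i,\,T_j-t_i,\,T-t_i\})$.
- Replace $\hat\nu$ by the empirical model of this batch.

---

The test statistic is

$$\Lambda_j(\nu')=\prod_{\sqrt j<i\le j}\ \ \prod_{t\in\text{Step 2 of phase }i}\frac{\tilde\nu^{(i)}_{z_t}(y_t)}{\nu'_{z_t}(y_t)},\tag{10}$$

where $\tilde\nu^{(i)}$ is the guess of phase $i$. We set it to zero if a numerator vanishes, and otherwise to $\infty$ if a denominator vanishes.

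Steps 1–4 last at most $Cj^3$ slots. They fit in all but finitely many phases, and unfinished instructions are dropped when a phase ends. The horizon enters only through the term $T-t_i$. The *horizon-free version* omits that term.

### D. Attaining the Optimal Constant

Below, "large $j$" means beyond a deterministic threshold that depends on the instance. If $T$ falls within Steps 1–4 of a phase, we define events concerning those steps by letting them finish.

Call a guess *accurate* if $\tilde\nu$ is $\delta_j$-close on $\mathcal Z$. The value of (6) can be discontinuous in the model and in the weights. The next lemma shows that Step 2 nevertheless finds a nearly optimal plan.

**Lemma 4.** *For large $j$, an accurate guess gives $\|\tilde w-w^*\|+|\tilde\rho-\rho^*|\le C\sqrt{\delta_j}$ and selects $Z=Z^*$. Step 2 is executed, and its flow satisfies $\sum_z\mu_z\Delta_z\le\Gamma^*+o(1)$, uniformly over accurate guesses.*

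*Proof.* The first bound is Lemma 2(b), together with Lemma 2(a) for $\tilde\rho=\rho(\tilde\nu,\tilde w)$. Each circuit's adjusted reward is thus estimated within $o(\epsilon_j)$. Suboptimal circuits have a fixed deficit, so $Z=Z^*$.

Fix $0<\kappa<1$. Take a feasible flow in (6) of cost at most $\Gamma^*+\kappa$. Multiply it by $1+\kappa$ and add $\kappa$ times the unit flow of uniform play. The result $\mu^\circ$ is positive, has cost at most $\Gamma^*+C\kappa$, and satisfies

$$\sum_z\mu^\circ_z\mathrm{KL}(\nu_z,\nu'_z)\ge1+\kappa\quad\forall\nu'\in\mathrm{Alt}(\nu,w^*).\tag{11}$$

By Lemma 2(a), $\tilde\nu$ has a flow $\tilde\mu$ within $O(\delta_j)$ of $\mu^\circ$. We claim that $\tilde\mu$ is feasible in Step 2 for large $j$. In proving the claim, constants may depend on $\kappa$.

The box constraints clearly hold. If the claim fails, then for infinitely many $j$ there are an accurate guess and a model $\nu^j\in H_j(5,1)$ with

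$$\sum_z\tilde\mu_z\mathrm{KL}(\tilde\nu_z,\nu^j_z)<1+\epsilon_j.$$

These divergences are bounded, so $\nu^j_z(y)\ge c$ whenever $\nu_z(y)>0$. Along a subsequence, $\nu^j\to\nu^\infty\gg\nu$ and

$$\sum_z\mu^\circ_z\mathrm{KL}(\nu_z,\nu^\infty_z)\le1.\tag{12}$$

Since $\|\nu^j-\nu\|_{Z^*}\le6\delta_j$, property (1) gives $\bar\nu^j\in\Phi$ that equals $\nu$ on $Z^*$ and is within $C\delta_j^\beta$ of $\nu^j$. For large $j$, its entries on the support of $\nu$ are also bounded below.

We show that $\bar\nu^j$ is confusing. Let $\bar V$ be an optimal dual solution for $\bar\rho=\rho(\bar\nu^j,w^*)$, normalized by $\min\bar V=0$. Dual feasibility gives $\bar P_{s,a}(s')\bar V(s')\le\bar\rho+\bar V(s)$. Following transitions of $\nu$ from a minimizer of $\bar V$, we obtain $\|\bar V\|_\infty\le C$. Averaging the dual constraints over a best unit flow of $\nu^j$ then gives

$$\bar\rho\ge\rho(\nu^j,w^*)-C\delta_j^\beta\ge\rho^*+\epsilon_j-C\sqrt{\delta_j}-C\delta_j^\beta>\rho^*.$$

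So (11) applies to $\bar\nu^j$. Since $\bar\nu^j\to\nu^\infty$, this contradicts (12) and proves the claim.

For any flow $\mu$ of $\tilde\nu$ in the box, the objective of Step 2 differs from $\sum_z\mu_z\Delta_z$ by at most $C\sqrt{\delta_j}/\epsilon_j=o(1)$. This holds because the terms in $V$ cancel under the transitions of $\tilde\nu$. Comparing the minimizer with $\tilde\mu$ gives $\sum_z\mu_z\Delta_z\le\Gamma^*+C\kappa+o(1)$. Let $\kappa\to0$. □

The plans of different phases need not converge. This causes no loss, because each plan adds its own share of evidence against every model under test.

**Lemma 5.** *The expected sum of $\Delta_{z_t}$ over Steps 1–4 of phase $j$ is at most $(\Gamma^*+o(1))\ell_j$.*

*Proof.* Call phase $i$ *typical* if its guess is accurate and the counts of its Step 2 satisfy

$$|N_{z,y}-\ell_i\mu_z\tilde\nu_z(y)|\le\theta_i\,\ell_i\mu_z\tilde\nu_z(y)\quad\forall z,y,\qquad\theta_i=i^{-1/12}.$$

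Apply Lemma 3(c) to Step 1. Apply Lemma 3(a) to Step 2 with $\gamma=\epsilon_i^2/|\mathcal Z|$ and $u=i^{1/20}$. These show that a large phase is typical except with probability $Ce^{-ci^{1/20}}$.

Consider a typical phase $i$ and a model $\nu'\in H_i(5,1)$. Write each log ratio in (10) as $\log(1/\nu')-\log(1/\tilde\nu)$, a difference of nonnegative terms. The phase then contributes to the logarithm of (10) at least

$$\ell_i\Big[(1-\theta_i)\sum_z\mu_z\mathrm{KL}(\tilde\nu_z,\nu'_z)-2\theta_i|\mu|\log|\mathcal Y|\Big]\ge\ell_i(1+\epsilon_i/2)\tag{13}$$

for large $i$.

Suppose that all phases $i\in(\sqrt j,j]$ are typical. For these phases, $\delta_j\le\delta_i$ and $\epsilon_j\le\epsilon_i\le2\epsilon_j$. Lemma 4 and the triangle inequality give $H_j(3,3)\subseteq H_i(5,1)$ for large $j$. By (13), every $\nu'\in H_j(3,3)$ has

$$\log\Lambda_j(\nu')\ge(j^{4/3}-j^{2/3})(1+\epsilon_j/2)>f_j.$$

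So condition (b) of Step 3 holds.

Given an accurate guess, the selected circuits are true circuits. By Lemma 3(a) and Hoeffding's inequality, condition (a) of Step 3 then holds except with probability $Ce^{-cj^{9/5}}$.

Thus, outside an event of probability $Cje^{-cj^{1/40}}$, phase $j$ is typical and accepts. The exceptional event costs $o(1)$ in expectation, since Steps 1–4 last at most $Cj^3$ slots. Otherwise, Step 1 costs $O(j^{1/4})=o(\ell_j)$, and Step 2 costs at most $(1+\theta_j)(\Gamma^*+o(1))\ell_j$ by Lemma 4. Step 3 costs $O(1)$ in expectation by Lemma 3(b), because its circuits lie in $Z^*$. Step 4 is skipped. □

The next lemma does not assume an accurate guess.

**Lemma 6.** *For large $j$, except with probability $e^{-j^{3/2}}$, Step 5 starts with a minimal set $B$ and with $\hat\nu$ being $\delta_j$-close on $B$. Outside a further event of probability $e^{-f_j}$, we also have $F_B(\nu)=F^*$, and hence $B\subseteq Z^*$.*

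*Proof.* The successive outcomes of a pair in Step 3 can be read from an i.i.d. sequence. Apply Hoeffding's inequality to its first $j^2$ terms, and Lemma 3(c) to Step 4. Except with probability $Ce^{-cj^{9/5}}\le e^{-j^{3/2}}$, the model $\hat\nu$ passed to Step 5 is $\delta_j$-close on $Z$. We work on this event.

After a fallback, $Z=\mathcal Z$ is viable and $F_Z(\nu)=F^*$. Suppose instead that the phase accepts. Then $\tilde\nu$ is $3\delta_j$-close on $Z$. The vector $\tilde x$ is a mixture of the rate vectors of selected circuits. By Lemma 2(a), $\nu$ has a rate vector on $Z$ within $C\delta_j$ of $\tilde x$.

For $\alpha>0$, the bound on $\tilde w$ gives $\tilde x_k\ge(\omega_k\epsilon_j)^{1/\alpha}$, so this rate vector is at least $\tilde x/2$. For every $\alpha$, it follows that $Z$ is viable and

$$F_Z(\nu)\ge F(\tilde x)-C\delta_j/\epsilon_j.\tag{14}$$

The product $\Lambda_j(\nu)$ is the final value of a nonnegative supermartingale that starts at one. Hence $\Lambda_j(\nu)\le e^{f_j}$ except with probability $e^{-f_j}$. In that case, acceptance implies $\nu\notin H_j(3,3)$, and so $\rho(\nu,\tilde w)<\tilde\rho+3\epsilon_j$. Concavity and (14) give

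$$F^*\le F(\tilde x)+\langle\tilde w,x^*\rangle-\tilde\rho\le F_Z(\nu)+4\epsilon_j.$$

There are finitely many sets $Z$, so for large $j$ this forces $F_Z(\nu)=F^*$.

Finally, for any viable $Z$, a subset with the same true optimal utility is viable too. Lemma 2(b) shows that, for large $j$, the inequality in Step 5 holds exactly for these subsets. So $B$ is minimal and $F_B(\nu)=F_Z(\nu)$. If this value is $F^*$, then $\mu^B$ is globally optimal and positive on $B$, so $B\subseteq Z^*$. □

**Lemma 7.** *Let $j$ be large. Condition on the history before Step 5, and suppose that $B$ is minimal and $\hat\nu$ is $\delta_j$-close on $B$. Let $x^B$ be the rate vector of $\mu^B$, and let $I$ be the slots of Step 5 up to time $T$. There is an event $E$ of probability at least $1-e^{-j^{3/2}}$ such that:*

*(a) $\mathbb E[\mathbf 1_E\,\#\{t\in I:z_t\notin B\}]\le Cj^{1/3}/\log j$;*

*(b) $\mathbb E[\mathbf 1_E\|\sum_{t\in I}(r_t-x^B)\|^2]\le Cj\min\{T,T_j\}$;*

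*(c) if $\alpha>0$, then on $E$ every agent receives at least $c(|I|-j^2)$ during $I$.*

*The same holds for the horizon-free version if $\nu$ is unichain.*

*Proof.* We first count the batches. Put $u_i=t_i/n_{i-1}\ge1$. After a full batch,

$$u_{i+1}=1+t_i/n_i\le1+\sqrt{u_i/j^{1/3}}\le\max\{2,\sqrt{u_i}\}.$$

Since $u_1\le T_j$, we have $u_i\le2$ after $O(\log j)$ batches. Each later full batch multiplies the elapsed time by at least $(j^{1/3}/2)^{1/2}$. As $\log(T_j/T_{j-1})=O(j^{1/3})$, there are at most $Cj^{1/3}/\log j$ batches. All but the last have length at least $\sqrt{T_{j-1}}\ge j^2$.

Fix a small constant $\delta_0$. Let $E_i$ be the event that the estimates used in batches $1,\dots,i$ are all $\delta_0$-close on $B$. Let $e_i=\|\hat\nu-\nu\|_B$ for the estimate used in batch $i$. On $E_i$, Lemma 2(c) gives $\|\hat\mu-\mu^B\|\le Ce_i$, and so $\hat\mu\ge\mu^B/2$. Lemma 3 therefore applies with a constant $\gamma$.

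Given $E_i$, a batch of length $n\ge j^2$ has the following two properties, except with probability $Ce^{-cj^2}$. Its empirical model is $\delta_0$-close on $B$. If $\alpha>0$, it also pays every agent at least $cn$, because $x^B$ is positive and $\delta_0$ is small. Let $E$ be the event that all such batches have both properties. Then $E$ has the stated probability, is contained in every $E_i$, and implies (c). Part (a) follows from Lemma 3(b) and the number of batches.

Integrating the tail in Lemma 3(c) gives $\mathbb E[\mathbf 1_{E_i}e_i^2]\le C/n_{i-1}$. This is trivial for $i=1$. Let $S_i$ be the sum of $r_t-x^B$ over batch $i$. By Lemma 3(a),

$$\mathbb E[\mathbf 1_{E_i}\|S_i\|^2]\le C\big(n_i^2/n_{i-1}+n_i\big)\le Cj^{1/3}t_i.$$

There are at most $Cj^{1/3}$ batches, and $t_i\le\min\{T,T_j\}$. Minkowski's inequality gives (b).

If $\nu$ is unichain, then on $E_i$ the support of $\hat\mu$ is a single class. Run then plays one stationary policy that does not depend on the batch length. So stopping it at time $T$ is the same as shortening it in advance, and the argument is unchanged. □

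**Theorem 2.** *Let $0\le\alpha<\infty$, and let $\Phi$ be a closed semialgebraic class of finite models. On every admissible $\nu\in\Phi$ and from every initial state, Algorithm 1 with known horizon satisfies*

$$\lim_{T\to\infty}\frac{R_T}{\log T}=\Gamma(\nu,w^*).$$

*The horizon-free version satisfies the same identity on every unichain instance.*

*Proof.* Let $T$ lie in phase $J$, so that $J^{4/3}\sim\log T$. We bound the two nonnegative terms of (7). The finitely many early phases contain a bounded number of slots.

*Adjusted regret.* By Lemmas 6 and 7, outside an event of probability $Ce^{-f_j}$, phase $j$ has $F_B(\nu)=F^*$ and its event $E$ occurs. The expected sum of gaps in its Step 5 is thus at most

$$Cj^{1/3}/\log j+CT_je^{-f_j}=o(\ell_j).$$

Adding Lemma 5 and summing over $j\le J$ gives

$$\sum_z\Delta_z\,\mathbb EN_z\le(\Gamma^*+o(1))\log T.\tag{15}$$

*Imbalance.* This term vanishes for $\alpha=0$, so let $\alpha>0$. Consider the sum of $r_t-x^*$ over the slots of phase $j$ up to $T$. Steps 1–4 contribute at most $Cj^3$ in norm. The exceptional event above contributes at most $CT_j^2e^{-f_j}\le CT_{j-1}$ to the second moment. Outside that event $x^B=x^*$, and Lemma 7(b) applies.

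The sum therefore has $L^2$ norm at most $C\sqrt{j\min\{T,T_j\}}$. Since $T_j$ grows at least geometrically, Minkowski's inequality gives

$$T\,\mathbb E\|h_T-x^*\|^2\le CJ=O\big((\log T)^{3/4}\big).\tag{16}$$

It remains to handle the singularity of $U$ at zero. Apply the first statement of Lemma 6 and Lemma 7(c) to phases $J-1$ and $J$. Neither requires $B$ to be optimal. Except with probability $Ce^{-(J-1)^{3/2}}$, every agent receives at least $c(T-T_{J-2}-CJ^3)\ge cT/2$.

On that event, $h_T$ is bounded away from zero, so $D(h_T)\le C\|h_T-x^*\|^2$. Off it, $D(h_T)\le CT^{\alpha}$, because each coordinate of $h_T$ is at least $1/(T+1)$. The exceptional probability decays faster than every power of $T$. Hence (16) gives $T\,\mathbb ED(h_T)=o(\log T)$.

Together with (7) and (15), this proves $\limsup R_T/\log T\le\Gamma^*$. The algorithm is therefore consistent, and Theorem 1 gives the limit. For the horizon-free version, note that the proof of Theorem 1 uses consistency only at models $\nu'\gg\nu$, which are unichain when $\nu$ is. □

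**Corollary 1.** *Under the assumptions of Theorem 2, fix an instance $\nu$. Among consistent learners that know the horizon, the following problems have the same least value of $\limsup_T R_T/\log T$ at $\nu$:*

1. *α-fair utility optimization over $\Phi$;*
2. *standard RL over $\Phi$, with the same observations and the fixed reward $\sum_kw^*_k(\nu)\,r_{k,t}$.*

*Proof.* Apply Theorems 1 and 2 twice, the second time with $\alpha=0$ and $\omega=w^*(\nu)$. Both values equal $\Gamma(\nu,w^*)$. □

**Remark 1:** The limit is pointwise in the instance, and the lower-order terms may be very large. Algorithm 1 is model-based and optimizes over $\Phi$. We do not claim that the actor-critic method of [1] attains the constant. By Jensen's inequality, our upper bound also holds when the expectation in (4) is moved inside $F$. The lower bound is proved only for (4).

## V. Evaluations

We evaluate the constant analytically for versions of the two applications in [1], and then examine the hypotheses of Theorem 2.

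### A. Wireless Network Scheduling

Let the channel state $s\in\{good,bad\}^K$ follow an unknown irreducible Markov chain that the scheduler cannot influence. Action $(k,m)$ transmits to agent $k$ at the nominal rate $b_m\in(0,1]$. It succeeds independently with an unknown probability $p_{k,s_k,m}\in[0,1]$, which depends on the state only through that agent's channel. This class is a polynomial image of a polytope. Define

$$v(s)=\max_{k,m}w^*_kb_mp_{k,s_k,m},\qquad q_{k,\sigma,m}=\frac{\min_{s:\,s_k=\sigma}v(s)}{w^*_kb_m}.$$

With $\mathrm{kl}$ denoting the Bernoulli divergence, every instance has

$$\Gamma^*=\sum_{(k,\sigma,m):\ p_{k,\sigma,m}<q_{k,\sigma,m}<1}\frac{w^*_kb_m\,(q_{k,\sigma,m}-p_{k,\sigma,m})}{\mathrm{kl}(p_{k,\sigma,m},\,q_{k,\sigma,m})}.\tag{17}$$

To see this, note that the flows are the nonnegative vectors whose state marginal is proportional to the stationary law. The free pairs are those attaining $v(s)$, and they can complete any amounts on the other pairs to a flow. Each unit of flow on $(s,k,m)$ costs $v(s)-w^*_kb_mp_{k,s_k,m}$.

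A confusing model must keep the channel law and every parameter with $p=q$. It must also raise some other $p$ above its $q$, and any one parameter with $p<q<1$ suffices. So (6) requires a total flow of $1/\mathrm{kl}(p,q)$ on each such triple. Placing that flow in the cheapest state gives (17).

The sum has at most $2K$ terms per nominal rate, although there are $2^K$ states. If the rates are instead known functions of the channel state, only the channel law is unknown. Then there are no confusing models, and the horizon-free algorithm has regret $o(\log T)$.

### B. QoE Optimization in Video Streaming

Consider a finite model of buffers and bandwidth allocation. Suppose that rewards and next states are known functions of the state, the action, and an observed i.i.d. request with an unknown law on a finite set. Any free pair reveals this law, so there are no confusing models. With a known horizon, the regret is therefore $o(\log T)$ on every instance, even though actions control the buffers.

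### C. Limits of the Result

**Max-min fairness.** Take one state, one action, and two agents with independent Bernoulli$(1/2)$ rewards. For $F(x)=\min_kx_k$, the regret is half the expected absolute difference of their totals, up to $O(1)$. This has order $\sqrt T$, so $\alpha<\infty$ is needed.

**Unknown horizon.** We adapt an example of Cheung [15]. There are two states and two agents of equal priority, with $\alpha>0$. Staying in state $k$ pays agent $k$ one unit, and moving to the other state pays nothing. The model is known, so $\Gamma^*=0$.

Fix a horizon-free learner, and let $d_t$ be the difference of the agents' totals. Put $R=C+\max_{t\le2T}R_t$ with $C$ large. By (7), the expected number of moves up to $2T$ is $O(R)$, and $\mathbb Ed_t^2=O(RT)$ for $t\le2T$.

Unless $R\ge cT$, some window in $(T,2T]$ of length $L\asymp T/R$ contains no move with probability at least $1/2$. On that event, $d_t$ changes by $L$ across the window. Thus $L^2=O(RT)$, and $R\ge cT^{1/3}$.

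**General closed classes.** This example is in the spirit of Cover [29]. Take $K=1$, $\alpha=0$, one state, and two Bernoulli actions. Let $\Phi$ contain the means $(\theta,1/4)$ and $(\theta,\theta)$ for all $\theta\in[1/2,2/3]$. Add $(a/b,\ a/b+1/(4b))$ for each reduced fraction $a/b$ in that interval. This class is closed.

At $(\theta,1/4)$, the constant $\Gamma^*$ is zero for irrational $\theta$ and bounded away from zero for rational $\theta$. It is therefore nowhere continuous. For any learner, $R_T/\log T$ is continuous in $\theta$. By Baire's theorem, a pointwise limit of continuous functions has a point of continuity. So no learner attains $\Gamma^*$ on all instances, and some regularity such as (1) is needed.

## VI. Conclusions

We have shown that multiplicative reward adjustment captures the full leading-order cost of learning an α-fair allocation. For finite α and closed semialgebraic classes of finite communicating MDPs, the optimal regret constant is that of the adjusted MDP on every instance in which all agents can be served. Finding the weights and balancing the agents together add only $o(\log T)$, provided that the horizon is known or the instance is unichain. Open problems include useful finite-time bounds, and efficient actor-critic methods that attain the constant in large structured networks.
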